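# A Square-Root Law for Graph Differential Analysis via Multi-Layer Node Embeddings and Ranking

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Node2vec2rank (n2v2r) compares two networks by embedding them jointly and ranking each node by the distance between its two representations. These distances are known to converge to their noise-free counterparts. We ask whether they put the right nodes first: when some nodes change their latent positions and the others do not, do the former rise to the top? We show that the answer follows a square-root law. If a fraction $p$ of the nodes move a distance of order $\delta$, then n2v2r finds them when $\delta\gg\sqrt p$, and is asymptotically no better than a random ordering when $\delta\ll\sqrt p$. The failure occurs without noise, at the correct embedding dimension, for both Euclidean and cosine distance, and after Borda aggregation. Its cause is the square root applied to the singular values. Squaring them instead recovers the changed nodes exactly, at the optimal rate $\delta\asymp\sqrt{\log n/n}$, simultaneously in every dimension from the latent rank up to the number of nodes $n$.

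## 2 Introduction

Graph differential analysis seeks the nodes that distinguish two networks, such as the genes whose regulation differs between tumor and normal tissue. Mandros et al. (2024) proposed n2v2r for this task. It computes the unfolded adjacency spectral embedding (UASE) of the networks (Jones and Rubin-Delanchy, 2020; Gallagher et al., 2021), ranks the nodes by displacement, and averages the rankings over dimensions and metrics.

Two guarantees support the method. Longitudinal stability says that a node whose expected edge weights are all unchanged has no displacement. Consistency says that estimated displacements approach the population ones. However, edges have two ends. When one node moves, the expected edge weights of its neighbors change too, so longitudinal stability may apply to no node at all. Consistency is then useful only if the population ranking separates the nodes that moved from their neighbors.

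Several studies come near this question. Zheng (2025) introduced the model of partial latent position shifts that we use, and tests for shifts by aligning separate embeddings on a known or guessed set of unshifted nodes. Yan and Levin (2025) recover general node-sparse differences by semidefinite programming. Ezoe and Hisano (2026) replace the square roots of the singular values in UASE by their first powers to obtain an identifiable geometry, in a model whose layers all share one column space. Dalla Riva (2026) argues that the model behind UASE is ill suited to evolving latent positions. Taing and Levin (2026) bound the error caused by surplus noise dimensions in a single graph. For word embeddings, Dubossarsky et al. (2017) showed that change scores can reflect word frequency. To our knowledge, the conditions under which UASE displacement identifies the changed nodes have not been determined.

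We answer the question in three steps. First, we give deterministic bounds showing that a small change can produce displacements that mostly record where the nodes already were. Second, we locate the threshold between chance-level and near-perfect ranking. Third, we show that changing one exponent gives rate-optimal recovery without seeds, alignment, or knowledge of the rank.

## 3 Results

### 3.1 The Setting

#### 3.1.1 Embeddings and Rankings

Let $\mathbf A^{(1)},\mathbf A^{(2)}$ be symmetric $n\times n$ matrices, and put $\boldsymbol\Delta=\mathbf A^{(2)}-\mathbf A^{(1)}$. A subscript $i$ selects a row, and $\|\cdot\|$ is the Euclidean or spectral norm.

Fix a singular value decomposition of $\mathbf A=(\mathbf A^{(1)}\mid\mathbf A^{(2)})$, with singular values $\sigma_1\ge\dots\ge\sigma_n$. Let $\mathbf U_d\boldsymbol\Sigma_d\mathbf V_d^\top$ be its truncation to $d$ terms, and split $\mathbf V_d$ into two blocks $\mathbf V_d^{(k)}$ of $n$ rows. For an exponent $\alpha>0$, define

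$$\hat{\mathbf Y}^{(k)}=n^{1/2-\alpha}\,\mathbf V_d^{(k)}\boldsymbol\Sigma_d^{\alpha}=n^{1/2-\alpha}\,\mathbf A^{(k)}\mathbf U_d\boldsymbol\Sigma_d^{\alpha-1},\tag{1}$$

reading negative powers of zero as zero. UASE, and hence n2v2r, is the case $\alpha=1/2$. Treating the exponent as a parameter is familiar from word embeddings (Levy et al., 2015).

Nodes are ranked in decreasing order of either

$$e_i=\big\|\hat{\mathbf Y}^{(2)}_i-\hat{\mathbf Y}^{(1)}_i\big\|\qquad\text{or}\qquad c_i=c\big(\hat{\mathbf Y}^{(1)}_i,\hat{\mathbf Y}^{(2)}_i\big),\quad c(y,y')=\Big\|\frac{y}{\|y\|}-\frac{y'}{\|y'\|}\Big\|.$$

The cosine distance equals $c_i^2/2$ and gives the same ranking as $c_i$. Ties and undefined scores may be handled arbitrarily. An *ensemble* is a finite list of (dimension, metric) pairs with at least one Euclidean member. Its *Borda aggregate* orders the nodes by mean rank.

#### 3.1.2 Movers and Bystanders

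Let $S$ be a set of $m=pn$ nodes, called *movers*. The other nodes are *bystanders*. For $0<\delta\le1$, the latent positions are the row vectors

$$\mathbf Z^{(1)}_i=Z_i,\qquad \mathbf Z^{(2)}_i=Z_i+\delta\,\xi_i\,1\{i\in S\}\qquad\text{in }\mathbb R^r.\tag{2}$$

We write $\mathbf Z=\mathbf Z^{(1)}$ and $\mathbf Z^{(2)}=\mathbf Z+\delta\boldsymbol\Xi$. As in the generalized random dot product graph (Rubin-Delanchy et al., 2022), we observe

$$\mathbf A^{(k)}=\mathbf P^{(k)}+\mathbf E^{(k)},\qquad \mathbf P^{(k)}=\mathbf Z^{(k)}J\,\mathbf Z^{(k)\top},$$

where $J$ is diagonal with entries $\pm1$. The corresponding unfolded matrices are $\mathbf P$ and $\mathbf E$. The overall size of the change is

$$\varepsilon=\delta\sqrt p .$$

The *recall* of a ranking is the fraction of movers among its top $m$ nodes. Its *AUC* is the fraction of (mover, bystander) pairs in which the mover comes first. A random ordering has expected recall $p$ and expected AUC $1/2$. Model assumptions and all proofs are given in the Methods section.

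### 3.2 What the Displacement Measures

#### 3.2.1 Rank-One Networks

**Proposition 1 (Exact displacement).** *Let $\mathbf A^{(1)}=xx^\top$ and $\mathbf A^{(2)}=yy^\top$, where $x,y\ne0$ form an angle $\theta$. For $\alpha=1/2$ and $d\ge2$,*

$$e_i^2=\frac{\|\boldsymbol\Delta_i\|^2+\sin\theta\,\big(\|y\|^2x_i^2+\|x\|^2y_i^2\big)}{\sigma_1+\sigma_2}.\tag{3}$$

The first term in the numerator measures the change in the edges of node $i$, and is of second order in $y-x$. The second term rewards node $i$ for its size, and is generically of first order.

For example, let 90% of the nodes have weight $0.5$ in both graphs, and let the rest move from $0.40$ to $0.42$.

| | Degree change$/n$ | First term$/n$ | Second term$/n$ | Numerator of (3)$/n$ |
|---|---|---|---|---|
| Mover | 0.0106 | 0.000117 | 0.001009 | 0.001126 |
| Bystander | 0.0010 | 0.000010 | 0.001500 | 0.001510 |

Every bystander outranks every mover, although the movers change ten times as much in degree. The consistency theorem of Mandros et al. (2024) applies to this block model with $d=2$, so this reversed order is the one that the Euclidean ranking recovers from large graphs.

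#### 3.2.2 Positive Semidefinite Networks of Any Rank

The same effect can be bounded without a statistical model. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\mathbf A^{(1)}+\mathbf A^{(2)}$, and let $\Pi_\ell$ project onto its first $\ell$ eigenvectors.

**Theorem 1 (Displacement without movement).** *Let $\mathbf A^{(k)}=\mathbf Z^{(k)}\mathbf Z^{(k)\top}$ for arbitrary matrices $\mathbf Z^{(1)},\mathbf Z^{(2)}$ of equal size. For $\alpha=1/2$ and any $d$, put*

$$t_i=\|\mathbf Z^{(1)}_iT\|,\qquad T=(\mathbf Z^{(2)}-\mathbf Z^{(1)})^\top\mathbf U_d\boldsymbol\Sigma_d^{-1/2}.$$

*Then*

$$|e_i-t_i|\le\|\mathbf Z^{(2)}_i-\mathbf Z^{(1)}_i\|\quad\text{for every }i,\tag{4}$$

$$\sum_i e_i^2\ \ge\ \sqrt2\,\max_{0\le\ell<d}\Big\{\|\boldsymbol\Delta(I-\Pi_\ell)\|-\lambda_{\ell+1}\Big\}.\tag{5}$$

Here $t_i$ is the displacement that formula (1) assigns to an out-of-sample node that stays at $\mathbf Z_i^{(1)}$ in both graphs. By (4), a node's own movement affects its score at most linearly. By (5), the scores scale at least as the *square root* of the change, once the part of the change outside the leading eigenspace dominates the next eigenvalue. Theorem 1 applies directly to co-regulation networks $W^\top W$, and to co-expression networks with an even soft-threshold power and unit diagonal.

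### 3.3 The Square-Root Law

Suppose $p\to p_0<1$. For a generic pair $(Z,\xi)$ in (2), define the $r\times r$ matrices

$$M=\mathbb E[Z^\top Z],\qquad C=\mathbb E[Z^\top\xi],\qquad N=\mathbb E[\xi^\top\xi]-p_0\,C^\top M^{-1}C.$$

With $\Phi(B)=M^{-1/2}\big(M^{1/2}JBJM^{1/2}\big)^{\alpha}M^{-1/2}$, define the quadratic forms

$$f(\xi)=2^{\alpha-1}\,\xi\,\Phi(M)\,\xi^\top,\qquad g(z)=2^{1-\alpha}\,z\,\Phi(N)\,z^\top.$$

**Theorem 2 (Square-root law).** *Fix $\alpha\in(0,1)$ and an ensemble whose dimensions all exceed $r$. Under Assumptions 1 and 2, suppose that $m\to\infty$, $p\to p_0<1$, $\varepsilon\to0$, and*

$$\|\mathbf E\|=o_P\big(n\,p^{1/(2\alpha)}\varepsilon\big).\tag{6}$$

*Suppose also that $\delta^2/\varepsilon^{2\alpha}\to\kappa\in[0,\infty]$. The following limits hold in probability.*

1. *If $\kappa=0$, every member and the Borda aggregate have AUC $\to1/2$ and recall $\to p_0$. If all dimensions are at least $2r$, each of these rankings has a deterministic function $R$, not depending on $S$ or $\delta$, such that the rank of node $i$ divided by $n$ is $R(Z_i)+o_P(1)$ for all but $o_P(m)$ nodes.*
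2. *If $\kappa=\infty$, every member and the Borda aggregate have AUC $\to1$ and recall $\to1$.*
3. *If $0<\kappa<\infty$, every Euclidean member with $d\ge2r$ has*
$$\mathrm{AUC}\to\mathbb P\big\{\kappa f(\xi_1)+g(Z_1)>g(Z_2)\big\}.$$

For n2v2r, $\delta^2/\varepsilon^{2\alpha}=\delta/\sqrt p$, so the threshold is $\delta\asymp\sqrt p$. The matrix $\mathbf P$ has rank $2r$, so the theorem includes the correctly specified dimension. When $r\in\{2,3\}$ it covers the entire default ensemble $d=4,6,\dots,24$. By the last statement of part 1, two experiments with the same baseline positions and *disjoint* sets of movers return asymptotically the same ranking.

The mechanism is as follows. Moving the nodes in $S$ gives $\mathbf P$ an additional $r$ singular values of order $n\varepsilon$. Their left singular vectors record which nodes moved. Their right singular vectors, which are the ones embedded, record baseline positions, with opposite signs in the two graphs. They displace a typical node by order $\varepsilon^\alpha$, and this competes with the movers' own displacement of order $\delta$.

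Condition (6) requires no independence. For independent edges (Assumption 3), $\alpha=1/2$ and fixed $p$, it holds as soon as $\delta\sqrt n\to\infty$. Thus, **for any fixed fraction of movers, n2v2r is at chance level throughout $n^{-1/2}\ll\delta\ll1$.**

Finite rank is not essential to the effect, as a consequence of Theorem 1 shows.

**Corollary 1 (Infinite rank).** *Let the pairs $(Z_i,\xi_i)$ be bounded, i.i.d. and independent of $S$, with components in a separable Hilbert space. Assume $\mathbb E[\xi_1\mid Z_1]=0$ and $\mathbb E\langle\xi_1,Z_2\rangle^2>0$. Let $\mathbf A^{(k)}$ be the Gram matrices of the positions (2), and let $\alpha=1/2$. Suppose that $p\to p_0<1$, $\delta/\sqrt p\to0$, $\lambda_d=o_P(n\varepsilon)$ and $d=o(m\varepsilon^2)$. Then the mean of $e_i^2$ over movers, divided by its mean over bystanders, tends to $1$ in probability.*

Since $\lambda_d=O(n/d)$, the eigenvalue condition holds whenever $d\varepsilon\to\infty$.

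### 3.4 Exact Recovery in Every Dimension

Theorem 2 exhibits a failure regime for every exponent in $(0,1)$. The exponent $\alpha=1$ of Ezoe and Hisano (2026) still relies on truncation, since at $d=n$ it returns the raw, noisy row distance $n^{-1/2}\|\boldsymbol\Delta_i\|$. The exponent $\alpha=2$ avoids both problems. Put $\rho=\sqrt{\log n/n}$.

**Theorem 3 (Optimal recovery).** *Under Assumptions 1 and 3, there is a constant $\eta_0>0$ with the following properties.*

1. *Let $\alpha=2$, and suppose $\varepsilon+p\|C\|+\rho/\delta\le\eta_0$. With probability tending to one, every mover outranks every bystander, for both metrics and simultaneously for all $d\in\{r,\dots,n\}$. The same then holds for every Borda aggregate of these rankings.*
2. *Let $S$ be uniform among sets of size $m$, where $1\le m\le n/2$. Suppose the graphs have zero diagonal and all their edges are conditionally independent. Let the edges be either Gaussian with unit variance, or Bernoulli with means in a fixed compact subset of $(0,1)$. If $\delta\le\eta_0\rho$, then every estimator has $\mathbb P(\hat S=S)\le1/2$ for large $n$.*

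The term $\varepsilon+p\|C\|$ is small whenever $p$ is small. If the moves have no linear drift ($C=0$), it is small for every $p$ once $\delta$ is small. Taking $d=n$ in part 1 gives the score

$$n^{3}e_i^2=\|\boldsymbol\Delta_i\mathbf A^{(1)}\|^2+\|\boldsymbol\Delta_i\mathbf A^{(2)}\|^2,$$

which needs neither a singular value decomposition nor a tuning parameter. It is a two-graph relative of the common-neighbor distances used in graphon estimation (Zhang et al., 2017). The scale $n^{-1/2}$ already appears in the tests of Zheng (2025), which use the true dimension and an alignment step. Theorem 3 removes both requirements.

For an example satisfying all the assumptions, take Bernoulli edges, $J=I$, $Z$ uniform on $[0.3,0.5]^2$, and $\xi$ independent and uniform on $\{(\pm0.1,0),(0,\pm0.1)\}$. Fix $p\in(0,1)$ and let $\rho\ll\delta\ll1$. Default n2v2r then has AUC tending to $1/2$, while the same pipeline with $\alpha=2$ recovers $S$ exactly with probability tending to one.

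## 4 Discussion

A ranking can be consistent and reproducible while failing to identify the nodes that changed. Below the square-root threshold, the members of an n2v2r ensemble with $d>r$ all rank by baseline position, and averaging cannot remove an error that they share.

The simulations of Mandros et al. (2024) would not reveal this effect. They keep the communities fixed and draw generically invertible block matrices, so the two mean matrices have the same column space and unfolding creates no additional singular directions. We have not reanalyzed their biological data and draw no conclusion about those findings. For positive semidefinite networks with known factors, comparing $e_i$ with $t_i$ provides a direct check.

Our asymptotic results concern two dense graphs, with movers chosen independently of position. Theorem 2 does not cover ensemble members with $d\le r$. When $p\to0$, we do not know whether the factor $p^{1/(2\alpha)}$ in (6) is needed for independent edges.

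## 5 Methods

### 5.1 Assumptions and Elementary Facts

We write $|x\wedge y|$ for the area of the parallelogram spanned by two vectors.

**Assumption 1 (Latent positions).** *The pairs $(Z_i,\xi_i)$ are i.i.d. copies of a bounded pair $(Z,\xi)$, and are independent of $S$. Their law, $r$ and $J$ do not depend on $n$. The vector $Z$ has a Lebesgue density, $\mathbb E[\xi^\top\xi]$ is invertible, and $\|\xi\|\ge a_0>0$. If cosine distance is used, then also $|Z\wedge\xi|\ge a_0$.*

The last condition says that moves are not purely radial. The density makes $M$ invertible. Since $C^\top M^{-1}C\preceq\mathbb E[\xi^\top\xi]$, we also have $N\succeq(1-p_0)\mathbb E[\xi^\top\xi]\succ0$.

**Assumption 2 (Non-degeneracy).** *If cosine distance is used, $N$ is not a scalar multiple of $M$.*

**Assumption 3 (Independent edges).** *Given $S$ and the latent positions, the entries of each $\mathbf E^{(k)}$ above the diagonal are independent and centered, with $\mathbb P(|\mathbf E^{(k)}_{ij}|>x)\le2e^{-x/a_1}$ for a constant $a_1$. The diagonal entries are bounded. The dependence between the two graphs is arbitrary.*

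By Latała (2005), an $n\times n$ matrix with independent centered entries and bounded fourth moments has expected spectral norm $O(\sqrt n)$. Applied to the upper triangles, this gives $\|\mathbf E\|=O_P(\sqrt n)$ under Assumption 3.

We use Weyl's inequality, Ky Fan's maximum principle and the operator monotonicity of the square root (Bhatia, 1997). We also use

$$\frac{|y\wedge h|}{\|y\|\,\|y+h\|}\ \le\ c(y,y+h)\ \le\ \frac{2\|h\|}{\|y\|}.\tag{7}$$

If $\varphi$ is the angle between $y$ and $y+h$, the first two expressions are $\sin\varphi$ and $2\sin(\varphi/2)$, so they agree to first order as $\varphi\to0$. Finally, if $\|xL\|\ge s\|x\|$ for all $x$, then $|xL\wedge yL|\ge s^2|x\wedge y|$.

### 5.2 Proofs of the Deterministic Results

**Proof of Proposition 1.** Write $\mathbf A=FO^\top$, where $F=(\|x\|x\mid\|y\|y)$ and $O=\mathrm{diag}(x/\|x\|,\,y/\|y\|)\in\mathbb R^{2n\times2}$. Put $K=F^\top F$. The Gram matrix of the $2n$ embedded points is $(\mathbf A^\top\mathbf A)^{1/2}=OK^{1/2}O^\top$. Hence $e_i^2=wK^{1/2}w^\top$ with $w=(x_i/\|x\|,\,-y_i/\|y\|)$.

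The Cayley–Hamilton theorem gives $(\sigma_1+\sigma_2)K^{1/2}=K+\sqrt{\det K}\,I$. Substituting $wKw^\top=\|x_ix-y_iy\|^2=\|\boldsymbol\Delta_i\|^2$ and $\sqrt{\det K}=\|x\|^2\|y\|^2\sin\theta$ yields (3). □

**Proof of Theorem 1.** Let $H=(\mathbf A\mathbf A^\top)^{1/2}$, so that $\mathbf U_d^\top H\mathbf U_d=\boldsymbol\Sigma_d$. From $(\mathbf A^{(k)})^2\preceq H^2$ we get $\mathbf A^{(k)}\preceq H$. Therefore $L_k=\mathbf Z^{(k)\top}\mathbf U_d\boldsymbol\Sigma_d^{-1/2}$ has norm at most one. Since $\hat{\mathbf Y}^{(k)}=\mathbf Z^{(k)}L_k$ and $T=L_2-L_1$,

$$\hat{\mathbf Y}^{(2)}-\hat{\mathbf Y}^{(1)}=\mathbf Z^{(1)}T+(\mathbf Z^{(2)}-\mathbf Z^{(1)})L_2 .$$

This proves (4), and also shows $\|T\|\le2$.

The sum $\sum_ie_i^2$ is nondecreasing in $d$, so it suffices to prove the $\ell$-th bound in (5) for $d=\ell+1$. Put $B=\mathbf A^{(1)}+\mathbf A^{(2)}$. Then $B^2+\boldsymbol\Delta^2=2H^2$, so $B\preceq\sqrt2H$. The matrix $\Gamma=B^{1/2}\mathbf U_d\boldsymbol\Sigma_d^{-1/2}$ thus has rank at most $d$ and $\|\Gamma\|^2\le\sqrt2$. Hence

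$$\|\hat{\mathbf Y}^{(1)}+\hat{\mathbf Y}^{(2)}\|_F^2=\mathrm{tr}(B\,\Gamma\Gamma^\top)\le\sqrt2\sum_{j\le d}\lambda_j .$$

We have $\|\hat{\mathbf Y}^{(1)}\|_F^2+\|\hat{\mathbf Y}^{(2)}\|_F^2=\sum_{j\le d}\sigma_j$, so the parallelogram law gives

$$\sum_ie_i^2\ge\sqrt2\sum_{j\le d}\big(\sqrt2\sigma_j-\lambda_j\big).\tag{8}$$

The singular values of $(B\mid\boldsymbol\Delta)$ are $\sqrt2\sigma_j$. Let $q_1,\dots,q_\ell$ be the leading eigenvectors of $B$. Choose unit vectors $w\perp q_1,\dots,q_\ell$ and $w'$ with $w^\top\boldsymbol\Delta w'=\|\boldsymbol\Delta(I-\Pi_\ell)\|$. Apply Ky Fan's principle to the orthonormal families $q_1,\dots,q_\ell,w$ and $(q_1;0),\dots,(q_\ell;0),(0;w')$:

$$\sum_{j\le\ell+1}\sqrt2\sigma_j\ge\sum_{j\le\ell}\lambda_j+\|\boldsymbol\Delta(I-\Pi_\ell)\|.$$

Together with (8), this proves (5). □

### 5.3 Proof of the Square-Root Law

Put $\nu=\|\mathbf E\|/n$ and $s_j=\sigma_j/n$. Realize all the models on one probability space. Every subsequence has a further subsequence along which, almost surely:

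- $\nu=o(p^{1/(2\alpha)}\varepsilon)$, and in particular $\nu=o(\varepsilon)$;
- the empirical laws of $(Z_i,\xi_i)$ over movers and over bystanders both converge weakly to the law of $(Z,\xi)$.

It suffices to fix such an outcome and argue deterministically. The claimed limits do not depend on the subsequence, so we may pass to further subsequences freely.

**Lemma 1 (Expansion of the embedding).** *Along a further subsequence there are invertible $r\times r$ matrices $L,W$ with $LL^\top=2^{\alpha-1}\Phi(M)$ and $WW^\top=2^{1-\alpha}\Phi(N)$ such that, uniformly over all but $o(m)$ nodes,*

$$\hat{\mathbf Y}^{(1)}_i=(Z_iL,\ 0,\ 0)+o(1),$$

$$\hat{\mathbf Y}^{(2)}_i-\hat{\mathbf Y}^{(1)}_i=\big(\delta\,\boldsymbol\Xi_iL,\ \ \varepsilon^\alpha Z_iW,\ \ 0\big)+o\big(\varepsilon^\alpha+\delta\|\boldsymbol\Xi_i\|\big).\tag{9}$$

*Here $d\ge2r$ is fixed, and the blocks have lengths $r$, $r$ and $d-2r$. For smaller $d$, keep the first $d$ coordinates.*

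*Proof. Step 1: reduction to a $2r\times2r$ matrix.* Let $M_k=\mathbf Z^{(k)\top}\mathbf Z^{(k)}/n$. Since $\delta\|\boldsymbol\Xi\|=O(\sqrt n\,\varepsilon)$, both $M_k$ tend to $M$. Put $R_k=\mathbf Z^{(k)}(nM_k)^{-1/2}$ and $\boldsymbol\Xi_\perp=(I-R_1R_1^\top)\boldsymbol\Xi$. Then

$$N_n:=\frac{\boldsymbol\Xi_\perp^\top\boldsymbol\Xi_\perp}{m}=\frac{\boldsymbol\Xi^\top\boldsymbol\Xi}{m}-p\,\frac{\boldsymbol\Xi^\top\mathbf Z}{m}M_1^{-1}\frac{\mathbf Z^\top\boldsymbol\Xi}{m}\to N.$$

The matrices $Q=(R_1\mid\boldsymbol\Xi_\perp(mN_n)^{-1/2})$ and $O=\mathrm{diag}(R_1,R_2)$ have orthonormal columns, and the range of $Q$ contains the columns of both $\mathbf Z^{(k)}$. From $\mathbf P^{(k)}/n=n^{-1/2}\mathbf Z^{(k)}JM_k^{1/2}R_k^\top$ we obtain

$$\frac{\mathbf P}{n}=QKO^\top,\qquad K=\begin{pmatrix}F+o(1)&F+o(1)\\0&\varepsilon\,(G+o(1))\end{pmatrix},$$

where $F=M^{1/2}JM^{1/2}$ and $G=N^{1/2}JM^{1/2}$ are invertible. Consequently

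$$K\to\begin{pmatrix}F&F\\0&0\end{pmatrix},\qquad\varepsilon K^{-1}\to\begin{pmatrix}0&-G^{-1}\\0&G^{-1}\end{pmatrix}.\tag{10}$$

Both limits have rank $r$. By Weyl's inequality and $\nu=o(\varepsilon)$, there are constants $\tau_j>0$ with

$$s_j\to\tau_j\ \ (j\le r),\qquad s_j/\varepsilon\to\tau_j\ \ (r<j\le2r),\qquad s_j\le\nu\ \ (j>2r).$$

*Step 2: the right singular vectors.* Let $u_j,v_j$ be the singular vectors of $\mathbf A$. For $j\le2r$, put $w_j=K^\top Q^\top u_j/s_j\in\mathbb R^{2r}$. The two singular vector equations give

$$\|v_j-Ow_j\|\le\nu/s_j=o(1),\qquad \|s_jQ^\top u_j-KO^\top v_j\|\le\nu.\tag{11}$$

By the first bound, we may assume that the $w_j$ converge to an orthonormal basis. Multiply the vector in the second bound by $K^\top$ when $j\le r$, and by $K^{-1}$ when $j>r$. Since $\nu\|K^{-1}\|\to0$, this yields

$$s_j^2w_j=K^\top Kw_j+o(1)\ \ (j\le r),\qquad s_j^2K^{-1}K^{-\top}w_j=w_j+o(1)\ \ (r<j\le2r).$$

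Passing to the limit with (10),

$$w_j\to(b_j;\,b_j)/\sqrt2,\qquad 2F^2b_j=\tau_j^2b_j\qquad(j\le r),$$

$$w_j\to(-b_j;\,b_j)/\sqrt2,\qquad \tfrac12G^\top G\,b_j=\tau_j^2b_j\qquad(r<j\le2r).$$

Each of the two families of vectors $b_j$ is an orthonormal basis of $\mathbb R^r$. Let $L$ have columns $2^{-1/2}\tau_j^\alpha M^{-1/2}b_j$ for $j\le r$, and let $W$ have columns $2^{1/2}\tau_j^\alpha M^{-1/2}b_j$ for $r<j\le2r$. The eigenvector equations give the stated values of $LL^\top$ and $WW^\top$.

*Step 3: the rows.* Column $j$ of $\hat{\mathbf Y}^{(k)}$ is $\sqrt n\,s_j^\alpha v_j^{(k)}$. Define $\tilde{\mathbf Y}^{(k)}$ by replacing $v_j$ with $Ow_j$ for $j\le2r$, and with zero for $j>2r$. By (11),

$$\sum_k\|\hat{\mathbf Y}^{(k)}-\tilde{\mathbf Y}^{(k)}\|_F^2=O\big(n\varepsilon^{2\alpha-2}\nu^2+n\nu^{2\alpha}\big)=O(n\nu^{2\alpha})=o(m\varepsilon^{2\alpha}).$$

By Markov's inequality, the row errors are uniformly $o(\varepsilon^\alpha)$ outside a set of $o(m)$ nodes.

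For $j\le2r$, column $j$ of $\tilde{\mathbf Y}^{(k)}$ is $\mathbf Z^{(k)}\ell_j^{(k)}$, where

$$\ell^{(k)}_j=s_j^\alpha M_k^{-1/2}w_j^{(k)}=n^{-1/2}s_j^{\alpha-1}J\,\mathbf Z^{(k)\top}u_j .$$

For $j\le r$, the first expression shows that $\ell_j^{(k)}$ tends to column $j$ of $L$. The second shows that $\ell_j^{(2)}-\ell_j^{(1)}=O(\varepsilon)=o(\varepsilon^\alpha)$. For $r<j\le2r$, the first expression shows that $\varepsilon^{-\alpha}\ell_j^{(k)}$ tends to $(-1)^k/2$ times column $j-r$ of $W$. The lemma now follows from

$$\tilde{\mathbf Y}^{(2)}_{ij}-\tilde{\mathbf Y}^{(1)}_{ij}=\delta\,\boldsymbol\Xi_i\ell^{(2)}_j+Z_i\big(\ell_j^{(2)}-\ell_j^{(1)}\big).\qquad\square$$

**Proof of Theorem 2.** The $o(m)$ exceptional nodes of Lemma 1 change AUC, recall and normalized ranks by $o(1)$, so we disregard them.

*Part 1.* Call a function $\phi$ *regular* if it is continuous on the support of $Z$ and $\phi(Z)$ has a continuous distribution function $\mathcal F_\phi$. Suppose a ranking is given by scores $\phi(Z_i)+o(1)$ with $\phi$ regular. The empirical distribution functions of the scores over movers and over bystanders then both converge uniformly to $\mathcal F_\phi$. Hence the fraction of nodes ranked below $i$ is

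$$\mathcal F_\phi(\phi(Z_i))+o(1),\tag{12}$$

and these fractions are asymptotically uniform on $[0,1]$ within each group. This gives AUC $\to1/2$ and recall $\to p_0$. It remains to show that every ranking in question has this form.

Let $W_d$ consist of the first $\min(d-r,r)$ columns of $W$. Since $\delta=o(\varepsilon^\alpha)$, Lemma 1 and the first-order agreement in (7) give

$$\frac{e_i}{\varepsilon^\alpha}=\|Z_iW_d\|+o(1),\qquad\frac{c_i}{\varepsilon^\alpha}=\frac{\|Z_iW_d\|}{\|Z_iL\|}+o(1).\tag{13}$$

The level sets of these functions lie in the zero sets of the polynomials $\|zW_d\|^2-t^2$ and $\|zW_d\|^2-t^2\|zL\|^2$. The first is never identically zero. The second is identically zero only if $W_dW_d^\top=t^2LL^\top$. This forces $t\neq0$, $W_d=W$ and $\Phi(N)\propto\Phi(M)$. Then $N\propto M$, contrary to Assumption 2. Since $Z$ has a density, both functions in (13) are regular.

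By (12), the Borda aggregate is given by scores $\beta(Z_i)+o(1)$, where $\beta$ is the average of $\mathcal F_\phi\circ\phi$ over the members. We must check that $\beta(Z)$ has no atoms. Along a ray from the origin, the cosine terms of $\beta$ are constant and the Euclidean terms are nondecreasing.

Fix a Euclidean member $\phi$. Let $\mathcal N$ be the set of $z$ for which $\phi(z)$ lies in a closed interval of positive length on which $\mathcal F_\phi$ is constant. There are countably many maximal such intervals, each of probability zero, so $\mathbb P(Z\in\mathcal N)=0$. If $\beta(z)=\beta(tz)$ with $t>1$, then $\mathcal F_\phi(\phi(z))=\mathcal F_\phi(t\phi(z))$, so $z\in\mathcal N$. This includes the case $\phi(z)=0$, as $\mathcal F_\phi$ vanishes on $[-1,0]$.

Outside $\mathcal N$, a level set of $\beta$ therefore meets each ray at most once, and so has Lebesgue measure zero. Thus $\beta$ is regular.

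If all dimensions are at least $2r$, the functions in (13) depend only on $LL^\top$ and $WW^\top$, which do not depend on the subsequence. Equation (12) then supplies the function $R$.

*Part 2.* Now $\varepsilon^\alpha=o(\delta)$. By (9) and (7), bystanders have $e_i,c_i=O(\varepsilon^\alpha)$. Movers have $e_i=\delta(\|\xi_iL\|+o(1))$. Their embeddings are bounded, so by (7) their $c_i$ is at least a constant times $\delta(|Z_iL\wedge\xi_iL|-o(1))$. By Assumption 1, both scores are at least a constant times $\delta$. Every remaining mover thus precedes every remaining bystander in every member, and hence in the aggregate.

*Part 3.* By (9),

$$e_i^2/\varepsilon^{2\alpha}=\kappa f(\xi_i)1\{i\in S\}+g(Z_i)+o(1).$$

The empirical laws in both groups converge and $g(Z)$ has no atoms, which gives the stated limit. □

**Proof of Corollary 1.** Theorem 1 holds for rows in a Hilbert space, since they span a finite-dimensional subspace. The hypotheses give $\varepsilon\to0$ and $m\varepsilon^2\to\infty$. They also provide a unit eigenvector $b$ of the operator $M$, with eigenvalue $\mu$, such that $\gamma^2:=\mu\,\mathbb E\langle\xi,b\rangle^2>0$.

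Put $q=\boldsymbol\Xi b/\|\boldsymbol\Xi b\|$. The vector $\mathbf Z^\top\boldsymbol\Xi b$ is a sum of $m$ independent, bounded, centered terms. Hence $\|\mathbf Z^\top q\|=O_P(1)$ and $\|\mathbf Z^{(2)\top}q\|=O_P(\sqrt n\,\varepsilon)$. It follows that

$$q^\top(\mathbf A^{(1)}+\mathbf A^{(2)})q=O_P(n\varepsilon^2),\qquad\boldsymbol\Delta q=\delta\,\mathbf Z\boldsymbol\Xi^\top q+O_P(n\varepsilon^2).$$

Testing the second identity against $\mathbf Zb/\|\mathbf Zb\|$ and using the law of large numbers gives $\|\boldsymbol\Delta q\|\ge(\gamma-o_P(1))n\varepsilon$.

Let $\ell$ be the number of eigenvalues $\lambda_j$ exceeding $\gamma n\varepsilon/2$. Then $\ell<d$ with probability tending to one, and $\|\Pi_\ell q\|^2=O_P(\varepsilon)$. Since $\|\boldsymbol\Delta\|=O(n\varepsilon)$, we get $\|\boldsymbol\Delta(I-\Pi_\ell)\|\ge(\gamma-o_P(1))n\varepsilon$. By (5), $n^{-1}\sum_ie_i^2\ge\gamma\varepsilon/2$ with probability tending to one.

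By (4), $|e_i-t_i|=O(\delta)=o(\sqrt\varepsilon)$ uniformly. It therefore suffices to show that the two group means of $t_i^2$ differ by $o_P(\varepsilon)$. Their difference is $\mathrm{tr}\{(M_S-M_{S^c})TT^\top\}$, where $M_S$ and $M_{S^c}$ are the empirical second moments of $Z_i$ in the two groups. We have $\|M_S-M_{S^c}\|_F=O_P(m^{-1/2})$ and $\|TT^\top\|_F\le4\sqrt d$. The difference is thus $O_P(\sqrt{d/m})=o_P(\varepsilon)$. □

### 5.4 Proof of Optimal Recovery

**Proof of Theorem 3.** *Part 1.* Implied constants depend only on the constants and the law in Assumptions 1 and 3. In particular, they do not depend on $d$. With probability tending to one,

$$\frac{\mathbf Z^\top\mathbf Z}{n}\succeq\frac M2,\qquad\frac{\|\boldsymbol\Xi^\top\mathbf Z\|}{n}\le p\|C\|+\rho,\qquad\|\mathbf E\|^2\le n\sqrt{\log n},$$

$$\max_{i,k,l}\|\mathbf E^{(k)}_i\mathbf Z^{(l)}\|=O\big(\sqrt{n\log n}\big).$$

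These follow, in order, from the law of large numbers, Chebyshev's inequality, the bound $\|\mathbf E\|=O_P(\sqrt n)$, and Bernstein's inequality with a union bound. We work on this event and put $\eta=\varepsilon+p\|C\|+\rho/\delta$. Then

$$\mathbf A=(\mathbf P^{(1)}\mid\mathbf P^{(1)})+\mathbf D,\qquad\|\mathbf D\|=O(n\eta).$$

For $\alpha=2$ we have $\hat{\mathbf Y}^{(k)}=\mathbf A^{(k)}\Psi$ with $\Psi=n^{-3/2}\mathbf U_d\boldsymbol\Sigma_d$. Since $\Psi\Psi^\top\preceq n^{-3}\mathbf A\mathbf A^\top$, every matrix $B$ with $n$ columns satisfies

$$\|B\Psi\|\le n^{-3/2}\|B\mathbf A\|\qquad\text{for all }d.\tag{14}$$

Put $L_k=J\mathbf Z^{(k)\top}\Psi$, so that $\hat{\mathbf Y}^{(k)}_i=\mathbf Z_i^{(k)}L_k+\mathbf E_i^{(k)}\Psi$. By (14),

$$\|\mathbf E^{(k)}_i\Psi\|\le n^{-3/2}\big(\|\mathbf E^{(k)}_i\mathbf P\|+\|\mathbf E\|^2\big)=O(\rho),$$

$$\|L_2-L_1\|\le\delta n^{-3/2}\big(\sqrt2\,\|\boldsymbol\Xi^\top\mathbf Z\|\,\|\mathbf Z\|+\|\boldsymbol\Xi\|\,\|\mathbf D\|\big)=O(\eta\delta).$$

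As $\rho\le\eta\delta$, we conclude that, uniformly in $i$, $k$ and $d$,

$$\hat{\mathbf Y}^{(k)}_i=\mathbf Z^{(k)}_iL_1+O(\eta\delta).\tag{15}$$

Next we show that $L_1$ is well conditioned. Clearly $\|L_1\|=O(1)$. For small $\eta_0$, Weyl's inequality shows that $\sigma_r-\|\mathbf D\|$ is at least a constant times $n$. Every unit vector $b\in\mathbb R^r$ satisfies

$$\sqrt2\,\|\mathbf Z\|\,\|\mathbf Z^\top\mathbf U_rb\|\ge\sqrt2\,\|\mathbf P^{(1)}\mathbf U_rb\|\ge\|\mathbf A^\top\mathbf U_rb\|-\|\mathbf D\|\ge\sigma_r-\|\mathbf D\|.$$

Hence the square matrix $n^{-3/2}J\mathbf Z^\top\mathbf U_r\boldsymbol\Sigma_r$, formed by the first $r$ columns of $L_1$, has all singular values at least a constant $s>0$. So $\|xL_1\|\ge s\|x\|$ for all $x$ and all $d\ge r$.

By (15), bystanders have $e_i=O(\eta\delta)$, while movers have $e_i\ge sa_0\delta-O(\eta\delta)$.

For cosine distance, $|\mathbf Z_i^{(k)}\wedge\xi_i|=|Z_i\wedge\xi_i|\ge a_0$. The points $\mathbf Z_i^{(k)}L_1$ therefore have norms bounded above and below. By (7) and the triangle inequality,

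$$c_i=c\big(\mathbf Z_i^{(1)}L_1,\mathbf Z_i^{(2)}L_1\big)+O(\eta\delta).$$

The main term vanishes for bystanders. By (7), it is at least a constant times $s^2a_0\delta$ for movers. For small $\eta_0$, both scores separate the two groups, and Borda aggregation preserves an order shared by all members.

*Part 2.* Reveal all pairs $(Z_i,\xi_i)$ and a uniformly chosen $m-1$ elements of $S$. The last mover is uniform among at least $n/2$ candidates. Under any two candidates, the mean matrices differ in $O(n)$ entries, each by $O(\delta)$. The Kullback–Leibler divergence is therefore $O(n\delta^2)$. Fano's inequality gives

$$\mathbb P(\hat S=S)\le\frac{O(n\delta^2)+\log2}{\log(n/2)},$$

which is at most $1/2$ for $\delta\le\eta_0\rho$, small $\eta_0$ and large $n$. □

## References

R. Bhatia. 1997. *Matrix Analysis*. Springer.

G. V. Dalla Riva. 2026. Random dot product graphs as dynamical systems: limitations and opportunities. arXiv:2603.05703.

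H. Dubossarsky, E. Grossman, and D. Weinshall. 2017. Outta control: laws of semantic change and inherent biases in word representation models. In *Proceedings of EMNLP*, 1136–1145.

H. Ezoe and R. Hisano. 2026. Multiscale Euclidean network trajectories: second-moment geometry, attribution, and change points. arXiv:2605.04589.

I. Gallagher, A. Jones, and P. Rubin-Delanchy. 2021. Spectral embedding for dynamic networks with stability guarantees. *Advances in Neural Information Processing Systems* 34, 10158–10170.

A. Jones and P. Rubin-Delanchy. 2020. The multilayer random dot product graph. arXiv:2007.10455.

R. Latała. 2005. Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society* 133, 1273–1282.

O. Levy, Y. Goldberg, and I. Dagan. 2015. Improving distributional similarity with lessons learned from word embeddings. *Transactions of the Association for Computational Linguistics* 3, 211–225.

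P. Mandros, I. Gallagher, V. Fanfani, C. Chen, J. Fischer, A. Ismail, L. Hsu, E. Saha, D. K. DeConti, and J. Quackenbush. 2024. Large scale and stable graph differential analysis via multi-layer node embeddings and ranking. Preprint.

P. Rubin-Delanchy, J. Cape, M. Tang, and C. E. Priebe. 2022. A statistical interpretation of spectral embedding: the generalised random dot product graph. *Journal of the Royal Statistical Society Series B* 84, 1446–1473.

R. Taing and K. Levin. 2026. On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.

H. Yan and K. Levin. 2025. Estimating multiple weighted networks with node-sparse differences and shared low-rank structure. arXiv:2506.15915.

Y. Zhang, E. Levina, and J. Zhu. 2017. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* 104, 771–783.

R. Zheng. 2025. Detection and estimation of vertex-wise latent position shifts across networks. arXiv:2502.01947.
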